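# Instances solvable by snake substitution are NP-hard to solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary constraint satisfaction problem (CSP), snake substitution (SS) and conditioned neighbourhood substitution (CNS) strengthen neighbourhood substitution, but their outcome depends on the order of the eliminations. We ask whether a still stronger rule can remove this dependence. We show that, unless P = NP, no satisfiability-preserving polynomial-time rule which subsumes SS or CNS is confluent. For SS we prove more. It is NP-hard to distinguish instances which some SS sequence reduces to a solution from instances with no solution, even if domain size is bounded by a (large) constant and each variable is in at most three constraints. Under the same restrictions, the length of a longest SS sequence on $n$ variables is NP-hard to approximate within $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$.

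## 1 Introduction

Two basic domain-reduction operations, arc consistency and neighbourhood substitution (NS) [9], can each be applied without thought for the order of eliminations. The arc-consistency closure is unique, and the result of applying NS until convergence is unique up to isomorphism [3]. Thus, if some sequence of NS eliminations solves an instance, the greedy algorithm solves it too. Several variable-elimination rules define tractable classes in a similar way [2,6].

There are various generalisations of NS [2,4,14]. Cooper [4] introduced snake substitution (SS) and conditioned neighbourhood substitution (CNS), together with a rule, SCSS, which subsumes both. He proved that a longest sequence of eliminations is NP-hard to find for each of the three. Choosing the best order is also NP-hard for broken-triangle merging [5].

These results concern the search for a sequence. They leave open whether its benefit can be obtained in some other way. A hard ordering problem can sometimes be bypassed: it is NP-hard to find domain orders which make a CSP instance max-closed [10], yet arc consistency decides every instance for which such orders exist [11].

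To illustrate the question, consider Boolean variables $x_1,x_3,x_4$, a variable $x_2$ with domain $\{0,1,2\}$, and the constraints
$$(x_1=x_2)\vee(x_2=2),\qquad x_3=x_2\bmod 2,\qquad x_3=x_4 .$$
By SS we can eliminate $0$ from the domains of $x_2,x_1,x_3,x_4$, in that order, and then $2$ from the domain of $x_2$. This leaves the solution $\langle1,1,1,1\rangle$. But SS also allows us to eliminate $2$ first. This leaves the path $x_1=x_2=x_3=x_4$, to which SS does not apply. A rule with slightly longer snakes would recover from this mistake. Is there a polynomial-time rule which recovers from all such mistakes? Failing that, does any polynomial-time algorithm solve the instances which SS solves in its best order?

Assuming P $\ne$ NP, the answer to both questions is no. Our main result, Theorem 1, turns a graph into an instance of bounded domain size and degree three. If the graph is 3-colourable, SS alone reduces the instance to a solution. Otherwise the instance has no solution at all. Hence no polynomial-time combination of consistency, merging, variable elimination or other operations solves everything that SS can solve. For CNS, over unbounded domains, we show that no polynomial-time satisfiability-preserving domain reduction always eliminates as many values as the best sequence.

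Section 2 recalls the rules. Section 3 gives a method for building long SS sequences, and Section 4 uses it to prove the main theorem. Section 5 treats stronger rules, including the case of CNS. Section 6 strengthens the NP-hardness results of [4] for SS and SCSS to inapproximability.

## 2 Definitions

A *binary CSP instance* has variables $x_1,\dots,x_n$, where $n\ge2$, finite domains $\mathcal D(x_i)$, and a relation $R_{ij}$ of *compatible* pairs for each two distinct variables, with $R_{ji}$ the transpose of $R_{ij}$. Two variables are *neighbours* if their relation is not complete. The *degree* of the instance is the largest number of neighbours of a variable. A *solution* is a choice of pairwise compatible values, one from each domain.

A *support* for a value at another variable is a compatible value of that variable. Arc consistency (AC) eliminates a value which has no support at some variable. We write $\mathrm{ac}(I)$ for the largest arc-consistent instance obtainable from $I$ by reducing domains.

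We use the notation of [4]. For $a,b\in\mathcal D(x_i)$, write $b\xrightarrow{ij}a$ if every value of $x_j$ compatible with $b$ is compatible with $a$. Write $b\overset{ik}{\rightsquigarrow}a$ if, for each $d\in\mathcal D(x_k)$ compatible with $b$, there is $e\in\mathcal D(x_k)$ compatible with $a$ such that $d\xrightarrow{k\ell}e$ for all $\ell\notin\{i,k\}$.

**Definition 1** ([9,4]). A value $b\in\mathcal D(x_i)$ can be eliminated

- by *NS* if some $a\neq b$ satisfies $b\xrightarrow{ik}a$ for all $k\ne i$;
- by *SS* if some $a\ne b$ satisfies $b\overset{ik}{\rightsquigarrow}a$ for all $k\neq i$;
- by *CNS* if, for some $j\ne i$, each $c\in\mathcal D(x_j)$ compatible with $b$ is compatible with some $a\ne b$ such that $b\xrightarrow{ik}a$ for all $k\notin\{i,j\}$;
- by *SCSS* if, for some $j\neq i$ and each $c\in\mathcal D(x_j)$ compatible with $b$, there is $(a,g)\in R_{ij}$ with $a\ne b$ such that $b\overset{ik}{\rightsquigarrow}a$ and $c\xrightarrow{jk}g$ for all $k\notin\{i,j\}$.

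A value-elimination rule is *valid* if its eliminations preserve satisfiability, and *polynomial* if we can test in polynomial time whether it eliminates a given value. It *subsumes* another rule if it permits every elimination permitted by that rule. Both SS and CNS subsume NS, and SCSS subsumes both.

All four rules are valid and polynomial. The proof of [4, Theorem 1] gives the following more precise fact. If $b\in\mathcal D(x_i)$ can be eliminated by SCSS, then any solution containing $b$ can be turned into a solution without $b$ by changing only $x_i$ and its neighbours.

**Definition 2.** An instance is *$R$-solvable*, for a rule $R$, if some sequence of $R$-eliminations leaves singleton domains whose values form a solution. The rule is *confluent* if, on each instance, all maximal sequences of $R$-eliminations lead to isomorphic instances.

Our negative results use only the weaker property that all maximal sequences have the same length.

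## 3 Value elimination

We first show that AC may be used freely when constructing an SS sequence. The proof extends the observation in [4, Section 5.1] that AC eliminations provoked by SS do not propagate.

**Lemma 1.** *If SS and AC eliminations reduce $I$ to $I'$, then SS eliminations alone reduce $\mathrm{ac}(I)$ to $\mathrm{ac}(I')$.*

*Proof.* It is enough to consider the elimination of one value $b\in\mathcal D(x_i)$. Let $A=\mathrm{ac}(I)$. If $b$ is not in $A$, then $\mathrm{ac}(I')=A$. Otherwise $b$ is eliminated by SS, with some substitute $a$. For each $k\ne i$ and each support $d$ of $b$ at $x_k$ in $A$, let $e(k,d)$ be the replacement for $d$ given by $b\overset{ik}{\rightsquigarrow}a$.

Adding $a$ and all the $e(k,d)$ to $A$ preserves arc consistency. Indeed, $a$ and $e(k,d)$ support each other, and at every other variable $e(k,d)$ inherits the supports of $d$. By maximality these values are already in $A$. Hence SS eliminates $b$ from $A$.

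The values which now lack a support are those $d$ whose only support at $x_i$ was $b$. Each is neighbourhood substitutable by $e(k,d)$, which is supported by $a$ and so is not one of them. Eliminate them all. Any remaining value which was supported by $d$ is supported by $e(k,d)$, so the result is $\mathrm{ac}(I')$. ∎

Our instances are described by a variant of the dual encoding [7]. A *network* consists of *registers*, each with a finite range, and *cells*. Each register is *owned* by one cell and may be *read* by other cells. Each cell has some conditions on the registers that it owns or reads.

The corresponding CSP instance has one variable per cell. Its values are the assignments to that cell's registers which satisfy its conditions. Values of two cells are compatible if they agree on every register which one of the two owns and the other reads. Note that two readers of a register are not compared on it. Solutions correspond to assignments to all registers which satisfy all conditions.

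A cell *controls* a register if it is its owner or its only reader. A *repair* of a value $b$ of a cell $K$ is another value $a$, in the current domain of $K$, which differs from $b$ only in registers controlled by $K$. Another cell $K'$ *accepts* the repair if, for every value $d$ of $K'$ compatible with $b$, overwriting the changed registers in $d$ gives a value in the current domain of $K'$. A cell containing no changed register accepts trivially.

**Lemma 2.** *If $b$ has a repair accepted by all other cells, then SS eliminates $b$.*

*Proof.* Let $a$ be the repair, let $d$ be a value of $K'$ compatible with $b$, and let $e$ be the result of overwriting $d$. Then $e$ is compatible with $a$. Since $K$ controls the changed registers, $K'$ is compared on them with no cell other than $K$. So $d$ and $e$ have the same supports at every third cell. ∎

To *impose* a condition at a cell, we give each violating value an accepted repair which satisfies the condition, and apply Lemma 2 to the violating values in turn. This resembles the addition of a blocked clause [13]. To *restrict* a register, we impose a condition on that register alone at a cell which controls it. We then use AC to enforce the same condition at every other cell containing the register.

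After such steps, each domain consists exactly of the assignments satisfying the original conditions, those imposed at that cell, and the restrictions. A repair has to satisfy all of these. In checking acceptance we can ignore the restrictions, since the new content of a changed register already satisfies them.

## 4 Instances solvable by snake substitution

Let $G$ be a graph with at least one edge and no isolated vertex. Replace each vertex by a block of consecutively numbered variables with domain $\{1,2,3\}$, one for each incident edge. Put equality constraints between consecutive variables of a block, and a disequality constraint between the two variables of each edge.

The resulting instance $J$ is satisfiable if and only if $G$ is 3-colourable, which is NP-hard to decide [12]. Call its variables $1,\dots,m$, and write $i\sim j$ if $i$ and $j$ are neighbours. Each $j$ has at most one neighbour other than $j\pm1$.

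### 4.1 Gates

A *gate* is a network whose output is either one of a finite set $T$ of *tags* or a wildcard $\top$. The wildcard can occur in a solution only if $J$ is satisfiable. On the other hand, a solution of $J$ will tell us how to eliminate any tags we choose in favour of the wildcard.

The gate has cells $K_1,\dots,K_{m+1}$. For $j\le m$, the cell $K_j$ owns two registers:

- $P_j=(c_j,F_j)$, where $c_j\in\{1,2,3,\bot\}$ and $F_j\subseteq T$. It is read by the cells $K_i$ with $i\sim j$.
- $M_j=(W_j,U_j,O_j,Q_j)$, where $W_j,Q_j\in\{0,1\}$ and $U_j,O_j\subseteq T$. It is read only by $K_{j+1}$.

The cell $K_{m+1}$ owns the *output* $t\in T\cup\{\top\}$, the only register that cells outside the gate may read. We define constants $(W_0,U_0,O_0,Q_0)=(1,T,\emptyset,0)$. The conditions at $K_j$, for $j\le m$, are:

- **(A1)** for each $i\sim j$, if $c_i,c_j\ne\bot$ then $(c_i,c_j)$ is allowed by $J$;
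- **(A2)** $W_j\Rightarrow(W_{j-1}\wedge c_j\neq\bot)$;
- **(A3)** $U_j\subseteq U_{j-1}\cap F_j$;
- **(A4)** $O_j\subseteq O_{j-1}\cup\bigcup_{i\sim j}(T\setminus F_i)$.

The condition at $K_{m+1}$ is:

- **(A5)** $(t\in U_m)\ \vee\ W_m\ \vee\ (U_m\cap O_m\ne\emptyset)$.

**Lemma 3.** *If a gate has a solution with $t=\top$, then $J$ is satisfiable.*

*Proof.* By (A3), a tag in $U_m$ belongs to every $F_j$. By (A4), a tag in $O_m$ is missing from some $F_j$. So $U_m\cap O_m=\emptyset$, and (A5) gives $W_m=1$. By (A2) and (A1), $\langle c_1,\dots,c_m\rangle$ is a solution of $J$. ∎

The third alternative in (A5) holds in no solution, but it is what makes the eliminations possible. We shall write a solution of $J$ into the $c_j$, one cell at a time. A cell may be obstructed by a neighbour holding a conflicting colour. We first arrange that such a neighbour has dropped certain tags from its set $F_i$. The obstructed cell can then record these tags in $O_j$ instead of writing its colour. The bits $Q_j$, which so far occur in no condition, are used in making this arrangement.

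The conditions are monotone in $W_j,U_j,O_j$. The cell $K_j$ accepts any decrease in these components, and $K_{j+1}$ accepts any increase. Apart from restrictions, we impose only condition (B1) below, which does not mention them. We therefore use these two facts without further comment.

### 4.2 Opening a gate

Fix a solution $\alpha$ of $J$ and a set $B\subseteq T$. Call $c_j$ *wrong* if $c_j\notin\{\alpha_j,\bot\}$.

**Lemma 4.** *Suppose that no eliminations have yet been made in a gate, and that the readers of its output accept any change of $t$ to $\top$. Then SS and AC can impose at each $K_j$, $j\le m$, the condition*

- **(B1)** $(c_j\text{ wrong}\ \vee\ Q_{j-1})\Rightarrow Q_j$,

*and make the following restrictions, for all $j\le m$:*

- **(B2)** $Q_j\Rightarrow(\neg W_j\ \vee\ U_j\cap B=\emptyset)$;
- **(B3)** $c_j\text{ wrong}\Rightarrow F_j\cap B=\emptyset$;
- **(B4)** $W_j\ \vee\ (U_j\cap B\subseteq O_j)$;
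- **(B5)** $t\notin B$.

*Proof.* We establish the five conditions in order, in each case describing the repair of a violating value. The constants satisfy (B2) and (B4) for $j=0$.

*(B1), at $K_j$ for $j=1,\dots,m$.* Set $Q_j:=1$. No condition at $K_{j+1}$ mentions $Q_j$ yet, so it accepts. From now on, $K_j$ accepts any increase in $Q_j$ and $K_{j+1}$ accepts any decrease.

*(B2), at $K_{j+1}$ for $j=m,\dots,1$.* A violating value has $Q_j=W_j=1$. If $j=m$, set $U_m:=U_m\setminus B$. Condition (A5) still holds because $W_m=1$.

If $j<m$, then (B1) gives $Q_{j+1}=1$. By (B2) for $j+1$, either $W_{j+1}=0$ or $U_{j+1}\cap B=\emptyset$. In the first case set $W_j:=0$, which preserves (A2) at $K_{j+1}$. In the second case set $U_j:=U_j\setminus B$, which preserves (A3).

*(B3), at each $K_j$.* In a violating value $c_j$ is wrong, so $Q_j=1$. By (B2), either $W_j=0$ or $U_j\cap B=\emptyset$. In the first case set $c_j:=\bot$, which preserves (A1), (A2) and (B1). In the second case set $F_j:=F_j\setminus B$, which preserves (A3). The readers of $P_j$ accept, since these changes can only relax their conditions (A1) and (A4).

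*(B4), at $K_j$ for $j=1,\dots,m$.* If $U_j\cap B$ is contained in the right-hand side of (A4), add it to $O_j$.

Otherwise there is a tag $w\in U_j\cap B$ such that $w\notin O_{j-1}$ and $w\in F_i$ for all $i\sim j$. By (A3), $w\in U_{j-1}$. So (B4) for $j-1$ gives $W_{j-1}=1$, and then (B2) for $j-1$ gives $Q_{j-1}=0$. By (B3), no $c_i$ with $i\sim j$ is wrong. Set
$$c_j:=\alpha_j,\qquad W_j:=1,\qquad Q_j:=0 .$$
Condition (A1) holds because $\alpha$ is a solution and $c_i\in\{\alpha_i,\bot\}$ for all $i\sim j$. Condition (A2) holds because $W_{j-1}=1$, while (A3) and (A4) are unaffected. Conditions (B1)–(B4) hold because $c_j$ is not wrong, $Q_{j-1}=Q_j=0$ and $W_j=1$.

The change to $M_j$ is accepted by monotonicity. At a reader $K_i$ of $P_j$, the component $c_j$ occurs only in (A1). A value of $K_i$ compatible with the repaired value's original agrees with it on $P_i$, and so has $c_i\in\{\alpha_i,\bot\}$. Hence $K_i$ accepts.

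*(B5), at $K_{m+1}$.* Suppose $t\in B$. If $t\in U_m$, then (B4) gives $W_m=1$ or $t\in U_m\cap O_m$. So in every case one of the last two alternatives of (A5) holds. Set $t:=\top$, which the readers accept by hypothesis. ∎

### 4.3 Closing a gate

**Lemma 5.** *Suppose that Lemma 4 has been applied with $B=T\setminus\{g\}$ for a tag $g$, and that the readers of the output now accept any change of $t$ to $g$. Then SS and AC can restrict the registers of the gate to*
$$P_j=(\bot,\{g\}),\qquad M_j=(0,\{g\},\emptyset,1)\qquad(1\le j\le m),\qquad t=g .$$

*Proof.* We make six rounds of restrictions. Since $g\notin B$, adding $g$ to a set or removing it has no effect on (B1)–(B4).

1. *$g\notin O_j$, at $K_{j+1}$ for $j=m,\dots,1$.* Remove $g$ from $O_j$. If $j<m$, then (A4) is preserved because $g\notin O_{j+1}$. If $j=m$ and $g\notin U_m$, then (A5) is unaffected. If $j=m$ and $g\in U_m$, also set $t:=g$, which satisfies (A5) and (B5).

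2. *$g\in F_j$, at each $K_j$.* Add $g$ to $F_j$, which preserves (A3). Each reader $K_i$ accepts because $g\notin O_i$.

3. *$g\in U_j$, at $K_j$ for $j=1,\dots,m$.* Add $g$ to $U_j$. This is allowed because $g\in U_{j-1}\cap F_j$.

4. *$t=g$, at $K_{m+1}$.* Set $t:=g$. This is allowed because $g\in U_m$.

5. *$M_j=(0,\{g\},\emptyset,1)$, at $K_{j+1}$ for $j=m,\dots,1$.* Give $M_j$ this content, which satisfies all earlier restrictions. If $j=m$, then (A5) holds because $t=g$. If $j<m$, then (A2)–(A4) and (B1) hold at $K_{j+1}$ because $M_{j+1}$ already has this content and $g\in F_{j+1}$. The cell $K_j$ accepts, since $W_j,U_j,O_j$ do not increase and $Q_j$ does not decrease.

6. *$P_j=(\bot,\{g\})$, at each $K_j$.* Give $P_j$ this content. It satisfies the earlier restrictions and, by round 5, all conditions at $K_j$. Each reader $K_i$ accepts because $c_j=\bot$ and $O_i=\emptyset$. ∎

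### 4.4 The reduction

**Theorem 1.** *It is NP-hard to distinguish SS-solvable binary CSP instances from unsatisfiable ones. This holds even for arc-consistent instances of degree at most $3$ and domain size at most $2^{60}$.*

*Proof.* For each constraint $r$ of $J$, take a separate gate whose tags are the assignments allowed by $r$. Call its output $t_r$. For each variable $i$ of $J$, add a cell $Z_i$ which reads $t_r$ for the constraints $r$ on $i$. Its condition is that all of these outputs other than $\top$ assign the same colour to $i$. Let $I$ be the instance of this network. The reduction returns $\mathrm{ac}(I)$.

Within a gate, $K_j$ has at most one neighbour other than $K_{j\pm1}$ when $j\le m$. The neighbours of $K_{m+1}$ are $K_m$ and two cells $Z_i$. Each $Z_i$ reads at most three outputs. So the degree is at most $3$.

A gate has at most six tags, so $P_j$ has at most $2^8$ possible contents and $M_j$ at most $2^{14}$. A cell $K_j$ with $j\le m$ contains at most four registers of the first kind and two of the second, giving at most $2^{60}$ values. The other cells also respect this bound. There are $O(m^2)$ cells, so the reduction is polynomial.

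Suppose that $\mathrm{ac}(I)$ has a solution. If some output is $\top$, then $J$ is satisfiable by Lemma 3. Otherwise the outputs are allowed assignments which agree on their common variables, and again $J$ is satisfiable.

Conversely, let $\alpha$ be a solution of $J$, and let $g_r$ be its restriction to the variables of $r$. The cells $Z_i$ always accept the change of an output to $\top$. So we can apply Lemma 4 to every gate, taking $B$ to be the set of tags other than $g_r$.

Now every output is restricted to $t_r\in\{g_r,\top\}$. Since the $g_r$ agree with each other, the cells $Z_i$ accept any change of $t_r$ to $g_r$. So we can apply Lemma 5 to every gate. Each register is then restricted to one content, and these contents satisfy all the conditions. Thus SS and AC reduce $I$ to a solution. By Lemma 1, SS alone reduces $\mathrm{ac}(I)$ to this solution. ∎

**Corollary 1.** *Let $R$ be a valid polynomial rule which subsumes SS, such as SS or SCSS. Recognising $R$-solvable instances is NP-complete. Unless P = NP, no polynomial-time algorithm finds a solution to every $R$-solvable instance. Both statements hold under the restrictions of Theorem 1.*

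*Proof.* An SS-solvable instance is $R$-solvable, and an unsatisfiable instance is not. A sequence of eliminations is a certificate which can be checked in polynomial time. An algorithm for finding solutions would separate the two cases of Theorem 1: run it for its allotted time and check its output. ∎

## 5 Stronger rules

A *domain-reduction algorithm* is any polynomial-time algorithm which deletes values from a binary CSP instance without changing its satisfiability. It need not be local, nor justify its deletions one at a time. Even so, it can fall far short of the best SS sequence.

**Theorem 2.** *Let $0<\varepsilon<1$. Unless P = NP, no domain-reduction algorithm leaves fewer than $n^{1-\varepsilon}$ non-singleton domains on every SS-solvable instance with $n$ variables. This holds under the restrictions of Theorem 1.*

*Proof.* Take an instance from Theorem 1, with $n_0$ variables, and form the disjoint union of $q=n_0^{\lceil1/\varepsilon\rceil}$ copies. It has $n=qn_0$ variables, and $n^{1-\varepsilon}\le q$.

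If the original instance is SS-solvable, so is the union. The supposed algorithm then leaves only singleton domains in some copy. They form a solution of that copy, since satisfiability is preserved. If the original instance is unsatisfiable, this cannot happen. ∎

For CNS we need a different argument. It combines the set-cover construction of [4] with the tree-pruning method of Berman [1] and Fortune [8]. A sufficiently strong algorithm must either reveal a small cover or discard a branch of the search for one.

**Theorem 3.** *Unless P = NP, no domain-reduction algorithm deletes, on every binary CSP instance, at least as many values as a longest CNS sequence. (Here domain size and degree are unbounded.)*

*Proof.* We use such an algorithm to solve set cover [12]. We are given sets $S_1,\dots,S_m$ with union $\{1,\dots,u\}$, where $u\ge2$, and must decide whether at most $k$ of them form a cover.

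A *branch* at level $h$ specifies which of $S_1,\dots,S_h$ are chosen. It is *good* if it extends to a cover of size at most $k$. This property is in NP. So from a branch $p$ we can construct in polynomial time a binary CSP instance $J_p$ which is satisfiable if and only if $p$ is good.

Given $u$ branches $p_1,\dots,p_u$, build an instance $I$ as follows.

- Take a variable $y$ with domain $\{1,\dots,u\}$ and disjoint copies of $J_{p_1},\dots,J_{p_u}$.
- Give each variable of $J_{p_s}$ an extra value, incompatible only with $y=s$. Let $N$ be the total number of values so far.
- Add variables $z_1,\dots,z_{N+1}$ with domain $\{1,\dots,m\}$ and constraints $y\in S_{z_r}$.

Then $I$ has a solution with $y=s$ if and only if $p_s$ is good.

If there is a cover of size at most $k$, then CNS conditioned by $y$ reduces every $\mathcal D(z_r)$ to that cover. At most $N+k(N+1)<(k+1)(N+1)$ values remain. Now run the supposed algorithm on $I$. There are three cases.

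1. Every $z_r$ retains more than $k$ values. By the count above, there is no cover of size at most $k$.
2. Some $z_r$ retains at most $k$ values, and they index a cover. We have found the required cover.
3. Some $z_r$ retains values whose sets miss an element $s$. Then the reduced instance has no solution with $y=s$. If $p_s$ is good, the reduced instance is nevertheless satisfiable, so another of the $u$ branches is good. We can therefore discard $p_s$.

Explore the branches level by level. Whenever the current list has at least $u$ members, apply this test to $u$ of them. Each test either answers the question or shortens the list, keeping a good branch if there was one. The list never exceeds $2u$ members. At level $m$ its members can be checked directly. This decides set cover in polynomial time. ∎

**Corollary 2.** *There is a valid, polynomial, confluent rule which subsumes SS if and only if P = NP. The same holds with CNS or SCSS in place of SS.*

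*Proof.* Let $R$ be such a rule. Any sequence for the subsumed rule extends to a maximal $R$-sequence, and all maximal $R$-sequences have the same length. So applying $R$ greedily is a domain-reduction algorithm which deletes at least as many values as the best sequence for the subsumed rule. For CNS, Theorem 3 gives P = NP. For SS and SCSS, the algorithm leaves only singleton domains on every SS-solvable instance, and Theorem 2 applies.

If P = NP, consider the rule which permits every elimination that preserves satisfiability. It is polynomial and subsumes every valid rule. Its maximal sequences reduce a satisfiable instance to one solution, and an unsatisfiable instance to empty domains. So it is confluent. ∎

## 6 Optimal sequences of eliminations

Finally, we return to the optimisation problem of [4]. A single gate can control an arbitrarily long sequence of eliminations.

**Theorem 4.** *For each fixed $0<\varepsilon<1$, it is NP-hard to approximate the length of a longest SS sequence in an $n$-variable instance within a factor $n^{1-\varepsilon}$. The same is true of SCSS. Both statements hold under the restrictions of Theorem 1.*

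*Proof.* Take $J$ as in Section 4 and one gate with $T=\{0\}$. Add Boolean variables $z_1,\dots,z_L$, where $L\ge4$, and a variable $y$ with domain $\{0,1,\top\}$. The new constraints are
$$z_1\le z_2\le\dots\le z_L,\qquad y\in\{z_1,\top\},\qquad y\in\{z_L,\top\},\qquad y=\top\Rightarrow t=\top,$$
the last being between $y$ and $K_{m+1}$. Call this instance $I$. The reduction returns $\mathrm{ac}(I)$, which has degree at most $3$ and $n=L+m+2$ variables.

The register contents in Lemma 5, with $g=0$, satisfy (A1)–(A5) whether or not $J$ is satisfiable. So for each $v\in\{0,1\}$ there is a solution with $y=z_1=\dots=z_L=v$. In particular, each $z_i$ keeps both values in $\mathrm{ac}(I)$.

Suppose that $J$ is satisfiable. Apply Lemma 4 with $B=T$. Its eliminations remain legal in the presence of $y$, since they only ever change $t$ to $\top$, which loses no support at $y$. Afterwards $y=\top$ is compatible with everything, so NS eliminates the other values of $y$. Next, NS eliminates $0$ from the domains of $z_L,z_{L-1},\dots,z_1$. By Lemma 1, $\mathrm{ac}(I)$ has an SS sequence of length at least $L$.

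Suppose that $J$ is unsatisfiable. By Lemma 3, every solution has $y\neq\top$, and hence $z_1=\dots=z_L$. As recalled in Section 2, an SCSS elimination changes a solution only at one variable and its neighbours. These include at most three of the $z_i$, so their common value is unchanged. Thus solutions with both common values survive every SCSS sequence, and no value of any $z_i$ is eliminated. Every such sequence has length at most $s=2^{60}(m+1)+3$.

Choose $L=(2s)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $m$. Then $n\le 2L$ and $n^\varepsilon>2s$, so $L/s\ge n/(2s)>n^{1-\varepsilon}$. ∎

## 7 Discussion and Conclusion

Unless P = NP, the confluence lost in passing from NS to SS or CNS cannot be restored by any valid polynomial strengthening. For SS the obstacle goes beyond finding a good order: the instances which SS can solve are themselves NP-hard to solve. In our construction, an order which solves the instance is obtained from a 3-colouring, and a 3-colouring can be read from any solution.

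The degree bound in Theorem 1 is best possible unless P = NP, since instances of degree two are unions of paths and cycles. We have not tried to optimise the bound on domain size. Boolean instances are tractable, and it would be interesting to know whether hardness begins at domain size three.

For CNS we have proved less than for SS. Theorem 3 rules out matching the best CNS sequence on all instances, but we do not know whether CNS-solvable instances can be solved in polynomial time. The proof of Theorem 1 does not transfer. Its repairs change neighbouring cells simultaneously, whereas CNS changes only the variable whose value is being eliminated.
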